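# Second-order conditions without constraint qualification for a parabolic equation with a time-dependent state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic tracking for the equation $y_t-\Delta y+\gamma y^3=u$ in a bounded connected $C^2$ domain of dimension two or three. The control is unconstrained and acts on an open subset $\omega$, and the $L^2$ norm of the state is bounded at each time. Bonnans and Jaisson characterized quadratic growth under geometric hypotheses on the contact set, and assuming, as a qualification condition, that there is no *degenerate time*, that is, no contact time at which the state vanishes on $\omega$. We prove that Robinson's condition holds at every feasible point, degenerate or not, and that the multiplier is unique. We then give an explicit sufficient condition for quadratic growth, valid at every extremal. It is also necessary, unless the support of the multiplier contains a degenerate junction time at which the control and the first two time derivatives of the constraint all vanish. If $\gamma\ge0$, or if the target lies in a certain dense $G_\delta$ subset of $L^2$, extremals have no degenerate time, and positivity of the Hessian on the critical cone characterizes quadratic growth with no further hypothesis. An example with $\gamma=-1$ shows that at a degenerate time the Hessian alone does not suffice.

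**Keywords:** Optimal control, parabolic equations, state constraints, constraint qualification, unique continuation, second-order optimality conditions, quadratic growth.

**AMS Classification:** 49K20, 35K58, 49K27, 93B05.

## 1. Introduction

Second-order sufficient conditions for parabolic problems with state constraints were obtained by Casas, de los Reyes and Tröltzsch [7], and more recently by Hoppe and Neitzel [14] and by Casas, Mateos and Rösch [8]. Matching necessary conditions are harder, because of the envelope term found by Kawasaki [16]. For constraints of a fixed order, this term was analyzed by Bonnans and Hermant [4] for differential equations, and by Bonnans, de la Vega and Dupuis [3] for integral equations. Christof and Wachsmuth [9] gave abstract no-gap conditions, in terms of a curvature functional that has to be computed in each application.

Bonnans and Jaisson [5] obtained no-gap conditions for a semilinear heat equation with a bound on the $L^2$ norm of the state. Their necessary condition assumes finitely many boundary arcs and touch points, strict complementarity, and inactivity at the final time. Their whole second-order analysis also assumes *nondegeneracy*: the state does not vanish on the control region at any contact time. This serves as their constraint qualification, and it makes the constraint of first order. Aronna, Bonnans and Kröner [1, 2] extended the approach to control-affine problems, again with finitely many arcs, a qualification condition and a first-order controllability condition.

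Our purpose is to treat the problem of [5] without nondegeneracy and without the three geometric assumptions. Section 2 states the problem. In section 3 we deduce from unique continuation that every feasible point is qualified and has at most one multiplier. This corrects [5, Theorems 3.2 and 3.4]. Controllability is a classical source of multipliers for terminal constraints [17], and observability is used as a qualification condition for a bilevel problem in [10]. The difficulty here is that the costate has a source term on an arbitrary closed set of times. We then study the degenerate times, and show that extremals have none if $\gamma\ge0$ or if the target is generic.

Section 4 contains the main result, Theorem 4.3. We add to the Hessian an explicit term carried by the degenerate atoms of the multiplier. Positivity of the sum on the critical cone always implies quadratic growth. The converse holds, with the exact growth constant, under a hypothesis (NF) that only excludes certain flat degenerate times. Boundary arcs may pass through degenerate times, so the constraint need not have a fixed order. We do not know whether (NF) can be removed. In section 5 we construct a local solution with quadratic growth whose Hessian is negative on a critical direction.

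## 2. Framework

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded connected open set with $C^2$ boundary. Let $\omega\subset\Omega$ be open and nonempty, and set $Q:=\Omega\times(0,T)$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $L^2(\Omega)$, $|\cdot|_s$ for the norm of $L^s(\Omega)$, and $\|\cdot\|$ for that of $L^2(Q)$. The indicator of $\omega$ is $\chi_\omega$. Controls belong to $U:=L^2(\omega\times(0,T))$ and are extended by zero. Set
$$Y(t_1,t_2):=H^1(t_1,t_2;L^2(\Omega))\cap L^2(t_1,t_2;H^2(\Omega)\cap H^1_0(\Omega)),\qquad Y:=Y(0,T).$$
The space $Y$ embeds continuously in $C([0,T];H^1_0(\Omega))$ and, by Agmon's inequality, in $L^4(0,T;L^\infty(\Omega))$. It embeds compactly in $C([0,T];L^4(\Omega))$. We denote by $A$ the operator $-\Delta$ with Dirichlet conditions. Topological notions for sets of times are relative to $[0,T]$.

The data are $\gamma\in\mathbb R$, $N>0$, $y_d\in L^2(Q)$, $y_0\in H^1_0(\Omega)$ and $C>\frac12|y_0|^2$. The state equation is
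$$y_t-\Delta y+\gamma y^3=u\ \text{ in }Q,\qquad y(0)=y_0,\qquad y\in Y. \tag{2.1}$$
We use the following facts from [5, section 2]. For $q\in L^\infty(0,T;L^3(\Omega))$, the map $z\mapsto(z_t-\Delta z+qz,\,z(0))$ is an isomorphism from $Y$ onto $L^2(Q)\times H^1_0(\Omega)$. Equation (2.1) is solvable for small time and has at most one solution $y_u$. The controls for which $y_u$ exists on $[0,T]$ form an open set, on which $u\mapsto y_u$ is of class $C^\infty$. On this set define
$$\mathcal J(u):=\tfrac12\|y_u-y_d\|^2+\tfrac N2\|u\|^2,\qquad \mathcal G(u)(t):=\tfrac12|y_u(t)|^2-C.$$
The map $\mathcal G$ is of class $C^\infty$ with values in $H^1(0,T)$. The problem is
$$\operatorname{Min}\ \mathcal J(u)\quad\text{subject to}\quad \mathcal G(u)\le0\ \text{ on }[0,T]. \tag{P}$$
The *growth constant* of a feasible control $\bar u$ is
$$\theta(\bar u):=\liminf\Big\{\frac{2(\mathcal J(u)-\mathcal J(\bar u))}{\|u-\bar u\|^2}\ ;\ u\to\bar u,\ u\ne\bar u,\ u\text{ feasible}\Big\}.$$
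A local solution satisfies $\theta(\bar u)\ge0$. *Quadratic growth* means that $\theta(\bar u)>0$.

We need two known consequences of the Carleman inequality of Fursikov and Imanuvilov.

**Lemma 2.1.** *(i) Let $q\in L^\infty(t_1,t_2;L^3(\Omega))$. If $w\in Y(t_1,t_2)$ solves $\pm w_t-\Delta w+qw=0$ and vanishes on $\omega\times(t_1,t_2)$, then $w=0$.*

*(ii) Let $q$ be bounded and $w_1\in H^1_0(\Omega)$. There is $w\in Y(t_1,t_2)$ with $w(t_1)=w_1$ and $w(t_2)=0$, such that $w_t-\Delta w+qw=0$ outside $\omega\times(t_1,t_2)$.*

*Proof.* Point (ii) is the null controllability theorem of [12]; see also [11]. The same references prove the following inequality. There are a positive function $a\in C^2(\bar\Omega)$ and $c>0$ such that, with $\ell:=((t-t_1)(t_2-t))^{-1}$ and $\rho:=e^{-sa\ell}$, for all large $s$ and all $w\in Y(t_1,t_2)$,
$$\iint\rho^2\big(s\ell|\nabla w|^2+s^3\ell^3w^2\big)\le c\iint\rho^2\big((\pm w_t-\Delta w)^2+\chi_\omega s^3\ell^3w^2\big).$$
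In the situation of (i), the right side equals $c\iint\rho^2q^2w^2$. For almost every time,
$$|\rho qw|\le|q|_3|\rho w|_6\le c'\big(|\rho\nabla w|+s\ell|\rho w|\big).$$
Since $\inf\ell>0$, the left side absorbs the right side for large $s$. Hence $w=0$. □

## 3. First-order analysis

### 3.1. The linearized constraint and the alternative costate

Fix a feasible trajectory $(\bar u,\bar y)$. Define the slack, the *contact set* and the set of *degenerate times* by
$$h:=-\mathcal G(\bar u),\qquad I:=\{t;\ h(t)=0\},\qquad S:=\{t\in I;\ \chi_\omega\bar y(t)=0\}.$$
Both $I$ and $S$ are compact subsets of $(0,T]$. The set $O:=\{t\in(0,T];\ \chi_\omega\bar y(t)\neq0\}$ is open and contains $I\setminus S$. The state equation gives
$$\dot h=|\nabla\bar y|^2+\gamma|\bar y|_4^4-(\bar u,\bar y)\quad\text{a.e.} \tag{3.1}$$
Set
$$Lz:=z_t-\Delta z+3\gamma\bar y^2z,\qquad L^*z:=-z_t-\Delta z+3\gamma\bar y^2z,$$
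$$b:=-L^*\bar y=2\Delta\bar y-4\gamma\bar y^3+\bar u\in L^2(Q).$$
For $z\in Y$ we have
$$\frac{d}{dt}(\bar y,z)=(\bar y,Lz)+(b,z). \tag{3.2}$$
For $v\in U$, let $z_v\in Y$ solve $Lz_v=v$, $z_v(0)=0$. The linearized constraint is
$$\xi_v:=\mathcal G'(\bar u)v=(\bar y,z_v)\in H^1(0,T).$$
We shall often use the following observation. If $z\in Y$ vanishes at $t=0$, and vanishes for $x$ outside a compact subset of $\omega$, then $v:=Lz$ belongs to $U$ and $z=z_v$.

**Lemma 3.1.** *Let $\beta\in C^\infty([0,T])$ have support in $O$. There is a bounded linear map $\Lambda_\beta:H^1(0,T)\to U$ such that $v=\Lambda_\beta\xi$ satisfies $\xi_v=\beta\xi$ on $[0,T]$.*

*Proof.* By compactness there is a nonnegative $\zeta\in C_c^\infty(\omega)$ such that $k:=(\zeta\bar y,\bar y)$ is positive on $\operatorname{supp}\beta$. Since $k\in H^1(0,T)$, we may take $\Lambda_\beta\xi:=L(\beta\xi k^{-1}\zeta\bar y)$. □

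The next lemma is the alternative formulation of [15] and [5, Lemma 3.7], written for a signed measure. It needs no qualification.

**Lemma 3.2.** *Let $f\in L^2(Q)$, let $\lambda$ be a finite signed measure on $I$, and set $M(t):=\lambda([t,T])$. Let $p^1\in Y$ solve*
$$L^*p^1=f+Mb,\qquad p^1(T)=0. \tag{3.3}$$
*Then $p:=p^1+M\bar y$ is bounded and left-continuous with values in $H^1_0(\Omega)$. It is the only element of $L^2(Q)$ such that*
$$\int_Qp\,Lz=\int_Qfz+\int_I(\bar y,z)\,d\lambda\qquad\text{for all }z\in Y\text{ with }z(0)=0. \tag{3.4}$$

*Proof.* The function $M$ is bounded and left-continuous. By Fubini's theorem and (3.2),
$$\int_I(\bar y,z)\,d\lambda=\int_0^TM\big[(\bar y,Lz)+(b,z)\big]dt.$$
Combining this with $\int_Qp^1Lz=\int_Q(f+Mb)z$ gives (3.4). Uniqueness holds because $Lz$ ranges over $L^2(Q)$. □

### 3.2. Constraint qualification

A *multiplier* is a nonnegative finite measure $\mu$ on $I$ such that
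$$\mathcal J'(\bar u)v+\int_I\xi_v\,d\mu=0\qquad\text{for all }v\in U. \tag{3.5}$$
A feasible trajectory that has a multiplier is an *extremal*. Robinson's constraint qualification amounts to the existence of $v\in U$ with $\xi_v<0$ on $I$.

**Theorem 3.3.** *For every feasible trajectory, $S$ has empty interior, and the restrictions of the functions $\xi_v$, $v\in U$, are dense in $C(I)$. Consequently Robinson's condition holds, there is at most one multiplier, and every local solution is an extremal.*

*Proof.* a) Suppose that $(t_1,t_2)\subset S$. Then $\bar y$ vanishes on $\omega\times(t_1,t_2)$, and so does $\bar u$ by (2.1). Lemma 2.1(i) with $q=\gamma\bar y^2$ gives $\bar y=0$ on $\Omega\times(t_1,t_2)$. This contradicts $|\bar y|^2=2C>0$ on $I$.

b) Let $\lambda$ be a signed measure on $I$ that annihilates every $\xi_v$. By the Hahn–Banach theorem, density will follow if $\lambda=0$. The functions $\varphi\in C^1([0,T])$ with $\varphi(0)=0$ are dense in $C(I)$. Taking $z_v=\varphi\psi$ with $\psi\in C_c^\infty(\omega)$, we see that the measure $(\bar y,\psi)\lambda$ is zero. Hence $\operatorname{supp}\lambda\subset S$.

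Let $p$ be given by Lemma 3.2 with $f=0$. Taking $z=z_v$ in (3.4) shows that $p=0$ on $\omega\times(0,T)$. On each component of $(0,T)\setminus S$ the function $M$ is constant, so that $L^*p=Mb+ML^*\bar y=0$. By Lemma 2.1(i), $p$ vanishes on these components. Their union is dense by a), and $p$ is left-continuous, so $p=0$ on $(0,T]$. Now (3.4) with $z=\varphi\bar y$ gives $2C\int\varphi\,d\lambda=0$ for all $\varphi$ as above. Hence $\lambda=0$.

c) Approximating the constant $-1$ gives Robinson's condition, under which a local solution has a multiplier [6, Theorem 3.9]. The difference of two multipliers is zero by b). □

**Remark 3.4.** Theorems 3.2 and 3.4 of [5] assert that qualification fails when $S\ne\emptyset$. The argument there associates the costate $p=0$ with a Dirac mass at $\tau\in S$. However, $\bar y(\tau)$ vanishes only on $\omega$, so this costate is not zero. Section 5 shows that $S\neq\emptyset$ does occur. The implication used in the rest of [5], that $S=\emptyset$ gives qualification, is not affected.

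### 3.3. Behavior at degenerate times

At an extremal, $M$, $p^1$ and the *costate* $p$ denote the functions of Lemma 3.2 for $f=\bar y-y_d$ and $\lambda=\mu$. By (3.4), condition (3.5) is equivalent to
$$N\bar u=-\chi_\omega p=-\chi_\omega(p^1+M\bar y). \tag{3.6}$$
We use (3.6) to define $\bar u(t)$ for every $t$. In particular, $\bar u(T)=0$ if $T\in S$.

**Lemma 3.5.** *At an extremal, $\bar u:[0,T]\to L^2(\Omega)$ is continuous and of bounded variation.*

*Proof.* We follow [5, Lemma 3.9]. By (3.6), $\bar u$ is left-continuous and of bounded variation. Its jump at $t<T$ is $N^{-1}\mu(\{t\})\chi_\omega\bar y(t)$. By (3.1), the jump of $\dot h$ is $-N^{-1}\mu(\{t\})|\chi_\omega\bar y(t)|^2$. If $\mu(\{t\})>0$, then $h$ has an interior minimum at $t$, so the latter jump is nonnegative. Both jumps therefore vanish. □

The next lemma uses neither feasibility nor optimality.

**Lemma 3.6.** *Let $(\bar u,\bar y)$ solve (2.1), with $\bar u:[0,T]\to L^2(\Omega)$ continuous and of bounded variation. Then*
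$$\bar y\in C((0,T];H^2(\Omega))\cap C^1((0,T];L^2(\Omega)).$$
*If $\tau>0$ and $\chi_\omega\bar y(\tau)=0$, then*
$$\chi_\omega\bar y(t)=(t-\tau)\bar u(\tau)+o(t-\tau)\quad\text{in }L^2(\Omega), \tag{3.7}$$
*and $\dot h$ is differentiable at $\tau$. With all functions evaluated at $\tau$,*
$$\dot h=|\nabla\bar y|^2+\gamma|\bar y|_4^4,\qquad \ddot h=-(b,\bar y_t)=-2(\Delta\bar y-2\gamma\bar y^3,\Delta\bar y-\gamma\bar y^3)-|\bar u|^2. \tag{3.8}$$

*Proof.* We have $|\bar y^2\bar y_t|\le|\bar y|_\infty^2|\bar y_t|\in L^1(0,T)$, so $\bar y^3\in W^{1,1}(0,T;L^2(\Omega))$. Thus $f:=\bar u-\gamma\bar y^3$ is continuous and of bounded variation. Integration by parts in Duhamel's formula gives, for $t>0$,
$$A\bar y(t)=Ae^{-tA}y_0+f(t)-e^{-tA}f(0)-\int_0^te^{-(t-s)A}\,df(s).$$
The measure $df$ has no atoms, so the last term is continuous by dominated convergence. This and (2.1) give the stated regularity.

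Since $\omega$ is open, $\Delta\bar y(\tau)=0$ on $\omega$. Hence $\chi_\omega\bar y_t(\tau)=\bar u(\tau)$, which is (3.7). The first two terms in (3.1) are of class $C^1$ on $(0,T]$, and their sum has derivative $(-2\Delta\bar y+4\gamma\bar y^3,\bar y_t)$. By (3.7) and the continuity of $\bar u$, the function $(\bar u,\bar y)$ has derivative $|\bar u(\tau)|^2$ at $\tau$. This proves (3.8). □

For $\tau\in S$, define a continuous linear form on $U$ by
$$d_\tau(v):=(b(\tau),z_v(\tau)).$$
Although $v$ is only square integrable, $\xi_v$ is differentiable at degenerate times, with derivative $d_\tau(v)$. To prove this we use Hardy's inequality: the operator $r\mapsto(t-\tau)^{-1}\int_\tau^tr$ is bounded on $L^2$.

**Lemma 3.7.** *At an extremal, let $\tau\in S$ and $J:=[\tau/2,T]$. There is $c>0$ such that, for all $v\in U$,*
$$\dot\xi_v(t)=d_\tau(v)+(t-\tau)r_v(t)\ \text{ a.e. on }J,\qquad |r_v|_{L^2(J)}\le c\|v\|, \tag{3.9}$$
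$$|\xi_v(t)-\xi_v(\tau)-(t-\tau)d_\tau(v)|\le c\|v\|\,|t-\tau|^{3/2}\ \text{ on }J. \tag{3.10}$$

*Proof.* Write $z=z_v$. By (3.2) and (3.6),
$$\dot\xi_v=\eta+(v-N^{-1}Mz,\chi_\omega\bar y),\qquad \eta:=-2(\nabla\bar y,\nabla z)-4\gamma(\bar y^3,z)-N^{-1}(\chi_\omega p^1,z).$$
By Lemma 3.6, the second term in $\dot\xi_v$ is bounded on $J$ by $c|t-\tau|(|v(t)|+\|v\|)$.

The norms $|\bar y_t|$, $|\Delta\bar y|$ and $|\bar y|_\infty$ are bounded on $J$, and
$$\frac d{dt}(\nabla\bar y,\nabla z)=-(\bar y_t,\Delta z)-(\Delta\bar y,z_t).$$
Since also $p^1\in Y$, we get $|\dot\eta|_{L^2(J)}\le c\|v\|$. As $\eta(\tau)=d_\tau(v)$, Hardy's inequality gives (3.9). Integration and the Cauchy–Schwarz inequality give (3.10). □

### 3.4. Absence of degenerate times

**Proposition 3.8.** *If $\gamma\ge0$, then $S=\emptyset$ for every feasible trajectory.*

*Proof.* Let $\tau\in S$. Then $|\chi_\omega\bar y(s)|\le|s-\tau|^{1/2}\|\bar y_t\|$, so that $\int_t^\tau(\bar u,\bar y)\,ds=o(\tau-t)$ as $t\uparrow\tau$. By (3.1),
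$$h(t)=-(\tau-t)\big(|\nabla\bar y(\tau)|^2+\gamma|\bar y(\tau)|_4^4+o(1)\big).$$
Since $\bar y(\tau)\ne0$, this is negative for $t$ close to $\tau$, contradicting feasibility. □

**Proposition 3.9.** *There is a dense $G_\delta$ set $\mathcal D\subset L^2(Q)$, depending only on $\Omega$, $\omega$ and $T$, with the following property. If $y_d\in\mathcal D$, then $S=\emptyset$ for every extremal, whatever the values of $\gamma$, $N$, $y_0$ and $C$.*

*Proof.* For $f\in L^2(Q)$, let $q=q[f]$ and $Z=Z[f]$ be the solutions in $Y$ of
$$-q_t-\Delta q=f,\quad q(T)=0,\qquad Z_t-\Delta Z=q,\quad Z(0)=0.$$
Fix a ball $B$ with $\bar B\subset\omega$. For $k\ge1$, let $E_k$ be the set of $f$ such that $|Z[f](\tau)|_{H^{9/2}(B)}\le k$ for some $\tau\in[T/k,T]$. Set $\mathcal D:=L^2(Q)\setminus\bigcup_kE_k$.

a) *The set $\mathcal D$ is a dense $G_\delta$.* Each $E_k$ is closed, since $f\mapsto Z[f]$ is continuous into $C([0,T];L^2(\Omega))$ and the $H^{9/2}(B)$ norm is lower semicontinuous on $L^2(B)$. By Baire's theorem it suffices to show that $E_k$ has empty interior.

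Otherwise some interior point $f$ is a finite sum of eigenfunctions of $A$ with time-dependent coefficients. For this $f$, $Z[f]$ is bounded in $H^{9/2}(B)$. Let $g_j\in C_c^\infty(B)$ be an orthonormal sequence in $L^2(B)$, viewed as functions constant in time. For some $\varepsilon>0$, all the $f+\varepsilon g_j$ belong to $E_k$. So there are $\tau_j\ge T/k$ such that $Z_j:=Z[g_j](\tau_j)$ is bounded in $H^{9/2}(B)$. Then $\Delta^2Z_j$ is relatively compact in $L^2(B)$, whence $(Z_j,\Delta^2g_j)\to0$.

On the other hand, direct integration gives
$$Z_j=A^{-2}\big(1-e^{-\tau_jA}-\tfrac12e^{-(T-\tau_j)A}+\tfrac12e^{-(T+\tau_j)A}\big)g_j.$$
Therefore $(Z_j,\Delta^2g_j)\ge\frac12-(e^{-TA/k}g_j,g_j)\to\frac12$, a contradiction.

b) *Interior regularity of extremals.* Let $X^s$ be the set of $w$ such that $\zeta w\in L^\infty(t_0,T;H^s(\mathbb R^n))$ for all $\zeta\in C_c^\infty(\omega)$ and $t_0>0$. Set $X^{s-}:=\bigcap_{r<s}X^r$. We use a standard fact. Let $w\in Y$ and $s\ge0$. If $w_t-\Delta w\in X^s$, or if $w_t+\Delta w\in X^s$ and $w(T)=0$, then $w\in X^{(s+2)-}$. This follows by repeated localization from Duhamel's formula in $\mathbb R^n$, because the norm of $e^{t\Delta}:H^s\to H^r$ is integrable near $t=0$ when $r<s+2$.

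At an extremal, $\bar y\in X^2$ by Lemmas 3.5 and 3.6, and $p^1,p\in X^1$. By (2.1) and (3.6), $\bar y\in X^{3-}$, so $b\in X^{1-}$. With $q:=q[y_d]$, equation (3.3) gives
$$(-\partial_t-\Delta)(p^1+q)=\bar y-3\gamma\bar y^2p^1+Mb\in X^{1-}.$$
Hence $p^1+q$, and therefore $p+q$, belong to $X^{3-}$. Finally, in $\omega\times(0,T)$,
$$(\partial_t-\Delta)(N\bar y-Z[y_d])=-N\gamma\bar y^3-(p+q)\in X^{3-}.$$
So $N\bar y-Z[y_d]\in X^{9/2}$. This function is continuous into $L^2(\Omega)$, so it belongs to $H^{9/2}(B)$ at every positive time. If $\tau\in S$, it follows that $Z[y_d](\tau)\in H^{9/2}(B)$, and hence $y_d\notin\mathcal D$. □

## 4. Second-order optimality conditions

In this section $(\bar u,\bar y)$ is an extremal with multiplier $\mu$, and $K:=\operatorname{supp}\mu$. The *critical cone* is
$$\mathcal C:=\{v\in U;\ \xi_v\le0\text{ on }I,\ \ \xi_v=0\text{ on }K\}.$$
The second derivative $y''$ of the state in direction $v$ solves $Ly''=-6\gamma\bar yz_v^2$, $y''(0)=0$. By (3.4), the Hessian of the Lagrangian $\mathcal J+\int\mathcal G\,d\mu$ at $\bar u$ is therefore
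$$\mathcal H(v):=N\|v\|^2+\int_Q(1-6\gamma p\bar y)z_v^2+\int_I|z_v(t)|^2d\mu(t). \tag{4.1}$$
By the compact embedding of $Y$, the form $\mathcal H-N\|\cdot\|^2$ is weakly sequentially continuous.

Since $h\ge0$, each $\tau\in S$ satisfies either $\dot h(\tau)=0\le\ddot h(\tau)$, or $\tau=T$ and $\dot h(T)<0$. Let $D_\tau:=\mathbb R$ if $\tau<T$. Let $D_T:=(-\infty,0]$ if $\dot h(T)=0$, and $D_T:=\{0\}$ otherwise. Define
$$\kappa_\tau(v):=\sup_{s\in D_\tau}\big(2s\,d_\tau(v)-s^2\ddot h(\tau)\big),\qquad \Gamma(v):=\sum_{\tau\in S,\ \mu(\{\tau\})>0}\mu(\{\tau\})\,\kappa_\tau(v). \tag{4.2}$$
Both functions take values in $[0,+\infty]$ and are positively homogeneous of degree two. For $\tau<T$,
$$\kappa_\tau(v)=\frac{\big(2\Delta\bar y(\tau)-4\gamma\bar y(\tau)^3+\bar u(\tau),\,z_v(\tau)\big)^2}{\ddot h(\tau)},$$
with $\ddot h(\tau)$ given by (3.8), $0/0=0$, and $a/0=+\infty$ for $a>0$. This has the form of the term known at touch points of constraints of order at least two [4].

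A *junction time* is a point of $\partial I$. We call $\tau\in S$ *flat* if
$$\bar u(\tau)=0\quad\text{and}\quad\dot h(\tau)=\ddot h(\tau)=0.$$
Our only hypothesis is the following:
$$\text{no flat junction time belongs to }\operatorname{supp}\mu. \tag{NF}$$
Under the nondegeneracy hypothesis $S=\emptyset$ of [5], (NF) holds and $\Gamma=0$.

### 4.1. Second-order necessary condition

**Theorem 4.1.** *Let $(\bar u,\bar y)$ be an extremal satisfying (NF). Then*
$$\mathcal H(v)+\Gamma(v)\ge\theta(\bar u)\|v\|^2\qquad\text{for all }v\in\mathcal C\setminus\{0\}.$$
*In particular, $\mathcal H+\Gamma\ge0$ on $\mathcal C$ at a local solution satisfying (NF).*

We first sort the degenerate junction times. If $\tau\in S$ and $(\dot h(\tau),\ddot h(\tau))\ne(0,0)$, then $\tau$ is isolated in $I$. If $\bar u(\tau)\ne0$, then $\tau$ is isolated in $S$, by (3.7). Under (NF), the compact set $P:=S\cap\partial I\cap K$ thus consists of isolated points of $S$. Hence $P$ is finite, and $F:=(S\cap\partial I)\setminus K$ is compact. Set
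$$P_1:=\{\tau\in P;\ (\dot h(\tau),\ddot h(\tau))\ne(0,0)\},\qquad P_2:=P\setminus P_1.$$
Points of $P_1$ are isolated in $I$ and are atoms of $\mu$. Points $\tau\in P_2$ satisfy $\bar u(\tau)\ne0$, and hence $\tau<T$.

Let $\mathcal C_0$ be the set of $v\in\mathcal C$ such that $\xi_v\le0$ on a neighborhood of $I\setminus P_1$. The proof of the theorem rests on the following approximation.

**Lemma 4.2.** *Under (NF), every $v\in\mathcal C$ with $\Gamma(v)<\infty$ belongs to the closure of $\mathcal C_0$.*

*Proof.* We modify $v$ in three steps. Each modification is arbitrarily small and keeps $v$ in $\mathcal C$.

a) *Near $P_2$.* Let $\tau\in P_2$, so that $\xi_v(\tau)=0$. We claim that $d_\tau(v)=0$. If $\tau$ is isolated in $K$, it is an atom, and the claim follows from $\Gamma(v)<\infty$ and $\ddot h(\tau)=0$. Otherwise $\tau$ is a limit of other zeros of $\xi_v$, and the claim follows from (3.10). By (3.9),
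$$\dot\xi_v=(t-\tau)r_v,\qquad|\xi_v(t)|\le|t-\tau|\,\Big|\int_\tau^t|r_v|\Big|. \tag{4.3}$$

Choose $\psi\in C_c^\infty(\omega)$ with $(\bar u(\tau),\psi)\ne0$, and set $k:=(\bar y,\psi)$. Near $\tau$, the function $k$ is of class $C^1$, and $|k(t)|\ge c|t-\tau|$ by (3.7). Set $\varphi:=\xi_v/k$ and $\varphi(\tau):=0$. By (4.3) and Hardy's inequality, $\varphi$ is continuous and $\varphi/(t-\tau)$ is square integrable near $\tau$. So is $\dot\varphi=(\dot\xi_v-\varphi\dot k)/k$.

Take smooth cutoffs $0\le\rho_\varepsilon\le1$, equal to $1$ for $|t-\tau|\le\varepsilon$ and to $0$ for $|t-\tau|\ge2\varepsilon$, with $|\dot\rho_\varepsilon|\le c/|t-\tau|$. Then $\rho_\varepsilon\varphi\to0$ in $H^1(0,T)$. Hence
$$v_\varepsilon:=v-L(\rho_\varepsilon\varphi\psi)\to v\ \text{ in }U,\qquad \xi_{v_\varepsilon}=(1-\rho_\varepsilon)\xi_v.$$
Doing this at each point of $P_2$, we may assume that $\xi_v=0$ near $P_2$.

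b) *Near $F$.* We construct $w\in\mathcal C$ such that $\xi_w=0$ near $K$ and $\xi_w<0$ on $F$. The compact set $F$ meets finitely many components of $(0,T]\setminus K$. By summation it suffices to treat its part $F'$ in one such component $J$.

Since $S$ is closed and has empty interior, there are times in $J$ with
$$t_1<t_2<\min F'\le\max F'<t_3<t_4$$
such that $[t_1,t_2]$ and $[t_3,t_4]$ do not meet $S$. If $T\in F'$, we set $t_3=T$ and omit the second interval. By Theorem 3.3 there is $w_0\in U$ with $\xi_{w_0}<0$ on $I$.

The state $\bar y$ is bounded for $t\ge t_1$, so Lemma 2.1(ii) applies to $L$. On $[t_1,t_2]$, let $z$ be $z_{w_0}$ minus a controlled solution steering $z_{w_0}(t_1)$ to zero. On $[t_2,t_3]$, let $z=z_{w_0}$. On $[t_3,t_4]$, let $z$ be a controlled solution steering $z_{w_0}(t_3)$ to zero. At all other times, let $z=0$. Then $z\in Y$ and $w_1:=Lz\in U$.

The compact set $I\cap([t_1,t_2]\cup[t_3,t_4])$ lies in $O\cap J$. Take a smooth $\beta$ with values in $[0,1]$, equal to $1$ on this set and supported in $O\cap J$. Then $w:=w_1-\Lambda_\beta\xi_{w_1}$ satisfies $\xi_w=(1-\beta)\xi_{w_1}$. This function is nonpositive on $I$, negative on $F'$ and zero near $K$, as required.

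Replace $v$ by $v+\delta w$ with $\delta>0$ small. Since
$$S\setminus P_1\subset\operatorname{int}I\cup P_2\cup F,$$
we now have $\xi_v\le0$ on an open set $V\supset S\setminus P_1$.

c) *Near the remaining contact times.* We use the truncation argument of Mignot [18] and Haraux [13]. The set $E:=I\setminus(V\cup P_1)$ is a compact subset of $O$. Take a smooth $\beta\ge0$, supported in $O$ and equal to $1$ near $E$.

The function $\xi^\varepsilon:=\min(\max(\xi_v,0),\varepsilon)$ vanishes on $I$. Its derivative is $\dot\xi_v\mathbf 1_{\{0<\xi_v<\varepsilon\}}$, so it tends to zero in $H^1(0,T)$. Hence $v_\varepsilon:=v-\Lambda_\beta\xi^\varepsilon\to v$. The function $\xi_{v_\varepsilon}=\xi_v-\beta\xi^\varepsilon$ equals $\xi_v$ on $I$. It is nonpositive on $V$, and also on $\{\beta=1\}\cap\{\xi_v<\varepsilon\}$, which is a neighborhood of $E$. Thus $v_\varepsilon\in\mathcal C_0$. □

*Proof of Theorem 4.1.* The function $\Gamma_1:=\sum_{\tau\in P_1}\mu(\{\tau\})\kappa_\tau$ is finite and continuous on $U$, and $\Gamma_1\le\Gamma$. By Lemma 4.2, it suffices to prove that
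$$\theta(\bar u)\|v\|^2\le\mathcal H(v)+\Gamma_1(v)\qquad\text{for }v\in\mathcal C_0\setminus\{0\}. \tag{4.4}$$
Fix such a $v$. Define $\kappa\in C(I)$ by $\kappa(\tau):=\kappa_\tau(v)$ on $P_1$ and $\kappa:=0$ elsewhere. We claim that, if $\sigma_k\downarrow0$ and $t_k\to\tau\in I$, then
$$\limsup_k\ 2\sigma_k^{-2}\big(\sigma_k\xi_v(t_k)-h(t_k)\big)\le\kappa(\tau). \tag{4.5}$$
If $\tau\notin P_1$, the expression is eventually nonpositive because $v\in\mathcal C_0$. The same holds by (3.10) if $\tau=T\in P_1$ and $\dot h(T)<0$. In the remaining case, $\dot h(\tau)=0<\ddot h(\tau)$ and $s_k:=(t_k-\tau)/\sigma_k\in D_\tau$. The expression then equals
$$2s_k(d_\tau(v)+o(1))-s_k^2(\ddot h(\tau)+o(1)),$$
which gives (4.5).

Let $e:=\mathcal G''(\bar u)(v,v)$ and $\varepsilon>0$. By Theorem 3.3 there is $w\in U$ with
$$-3\varepsilon\le\xi_w+e+\kappa\le-\varepsilon\quad\text{on }I. \tag{4.6}$$
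For $u_\sigma:=\bar u+\sigma v+\frac12\sigma^2w$ we have, uniformly in time,
$$\mathcal G(u_\sigma)=-h+\sigma\xi_v+\tfrac12\sigma^2(\xi_w+e)+o(\sigma^2).$$
Suppose that $\mathcal G(u_{\sigma_k})(t_k)>0$ with $\sigma_k\downarrow0$. Along a subsequence, $t_k$ converges to a point of $I$. Then (4.5) and (4.6) give $\limsup2\sigma_k^{-2}\mathcal G(u_{\sigma_k})(t_k)\le-\varepsilon$, a contradiction. So $u_\sigma$ is feasible for small $\sigma>0$.

By (3.5), $\mathcal J'(\bar u)v=0$ and $\mathcal J'(\bar u)w=-\int\xi_w\,d\mu$. Expanding $\mathcal J(u_\sigma)$ and using (4.6), we obtain
$$\theta(\bar u)\|v\|^2\le\mathcal J''(\bar u)(v,v)+\int_I(e+\kappa+3\varepsilon)\,d\mu=\mathcal H(v)+\Gamma_1(v)+3\varepsilon\mu(I).$$
Letting $\varepsilon\to0$ proves (4.4). □

### 4.2. Second-order sufficient condition

We can now state the main result.

**Theorem 4.3.** *Let $(\bar u,\bar y)$ be any extremal of (P). Then the condition*
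$$\mathcal H(v)+\Gamma(v)>0\qquad\text{for all }v\in\mathcal C\setminus\{0\} \tag{4.7}$$
*implies quadratic growth. If (NF) holds, then (4.7) is equivalent to quadratic growth, and*
$$\theta(\bar u)=\inf\{\mathcal H(v)+\Gamma(v);\ v\in\mathcal C,\ \|v\|=1\}. \tag{4.8}$$

*Proof.* a) We first bound $\theta(\bar u)$ from below, following the scheme of [6, section 3.3]. We may assume that $\theta(\bar u)<+\infty$. Take feasible controls $u_k=\bar u+\sigma_kv_k$ realizing the lower limit, with $\sigma_k\downarrow0$, $\|v_k\|=1$ and $v_k\rightharpoonup v$. Expansion of the Lagrangian gives
$$2\sigma_k^{-2}\big(\mathcal J(u_k)-\mathcal J(\bar u)\big)=\mathcal H(v_k)-2\sigma_k^{-2}\int_I\mathcal G(u_k)\,d\mu+o(1). \tag{4.9}$$
Moreover,
$$\mathcal G(u_k)=-h+\sigma_k\xi_{v_k}+R_k,\qquad|R_k|_{H^1(0,T)}=O(\sigma_k^2), \tag{4.10}$$
and $\xi_{v_k}\to\xi_v$ uniformly. Feasibility implies that $\xi_v\le0$ on $I$. By (4.9), the nonpositive number $\int\mathcal G(u_k)\,d\mu$ is $O(\sigma_k^2)$, so that $\int\xi_v\,d\mu=0$. Hence $v\in\mathcal C$.

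Let $\tau\in S$ and $s\in D_\tau$. The time $t_k:=\tau+\sigma_ks$ lies in $[0,T]$ for large $k$, and $R_k(t_k)-R_k(\tau)=O(\sigma_k^{5/2})$. Using (3.10), (4.10) and $s\dot h(\tau)=0$, we get
$$-\mathcal G(u_k)(\tau)\ge\mathcal G(u_k)(t_k)-\mathcal G(u_k)(\tau)=\sigma_k^2\big(s\,d_\tau(v)-\tfrac12s^2\ddot h(\tau)+o(1)\big).$$
Therefore $\liminf_k\big(-2\sigma_k^{-2}\mathcal G(u_k)(\tau)\big)\ge\kappa_\tau(v)$. Also $\mathcal H(v_k)\to\mathcal H(v)+N(1-\|v\|^2)$. Fatou's lemma in (4.9) now yields
$$\theta(\bar u)\ge\mathcal H(v)+\Gamma(v)+N(1-\|v\|^2). \tag{4.11}$$
Under (4.7) the right side is positive, whether or not $v=0$. This proves sufficiency.

b) Let $\alpha$ be the infimum in (4.8). Choose $t_0>0$ with $[0,t_0]\cap I=\emptyset$. The controls $Lz$ with $z\in C_c^\infty(\omega\times(0,t_0))$ form an infinite-dimensional subspace of $\mathcal C$, on which $\Gamma=0$. Along an orthonormal sequence in this subspace, $\mathcal H$ tends to $N$. Hence $\alpha\le N$, and (4.11) gives $\theta(\bar u)\ge\alpha$.

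Under (NF), Theorem 4.1 gives the opposite inequality. This proves (4.8), and hence the necessity of (4.7). □

**Corollary 4.4.** *Assume that $\gamma\ge0$, or that $y_d$ belongs to the set $\mathcal D$ of Proposition 3.9. Then every local solution of (P) is an extremal with $\mathcal H\ge0$ on $\mathcal C$. A feasible trajectory has quadratic growth if and only if it is an extremal with $\mathcal H>0$ on $\mathcal C\setminus\{0\}$.*

*Proof.* By Propositions 3.8 and 3.9, $S=\emptyset$ at every extremal. Apply Theorems 3.3, 4.1 and 4.3. □

**Remark 4.5.** One case is not settled: $\gamma<0$, $y_d\notin\mathcal D$, and a flat junction time in the support of the multiplier. There we have proved qualification, uniqueness of the multiplier and the sufficiency of (4.7), but not its necessity.

## 5. An example with a degenerate time

We finally show that degenerate times occur at local solutions, and that $\Gamma$ cannot be omitted from Theorems 4.1 and 4.3.

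**Theorem 5.1.** *For $n=3$ and $\gamma=-1$, there are data for (P) and a local solution with quadratic growth such that $I=S=\{\tau\}$, with $0<\tau<T$ and $\ddot h(\tau)>0$, and $\mathcal H(v)<0$ for some $v\in\mathcal C$.*

*Proof.* a) *A profile.* In view of (3.8), define two continuous functionals on $H^2(\mathbb R^3)$:
$$\mathcal E_1(\phi):=-\int\phi\,(\Delta\phi+\phi^3),\qquad \mathcal E_2(\phi):=-2\int(\Delta\phi+2\phi^3)(\Delta\phi+\phi^3).$$
Let $r$ be the radial variable, $m:=(1+r^2)^{-1}$ and $\phi_*:=2m$. Then
$$\Delta\phi_*+\phi_*^3=4m^2-8m^3,\qquad\Delta\phi_*+2\phi_*^3=4m^2.$$
The integrals of $m^3$, $m^4$ and $m^5$ over $\mathbb R^3$ are $\pi^2/4$, $\pi^2/8$ and $5\pi^2/64$. Hence $\mathcal E_1(\phi_*)=0$ and $\mathcal E_2(\phi_*)=\pi^2$.

Cutting off $\phi_*$ far from the origin and multiplying by a constant close to $1$, we obtain a radial $\phi\in C_c^\infty(B_R)$ with $\mathcal E_1(\phi)=0<\mathcal E_2(\phi)$. Here $B_R$ is the ball of radius $R$ centered at the origin. Take $\Omega:=B_{R+2}$ and $\omega:=\Omega\setminus\bar B_R$.

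b) *A trajectory.* For $j=0,\dots,3$, let $\phi_j\in C_c^\infty(\mathbb R^3)$ be radial and equal to $(r-R)^j/j!$ near $r=R$. For small $a\in\mathbb R^5$, let $W_a$ solve
$$W_t=\Delta W+W^3\ \text{ in }\mathbb R^3,\qquad W(0)=(1+a_4)\phi+\sum_{j=0}^3a_j\phi_j.$$
By the standard local theory, $W_a$ is radial and exists on a common interval $[0,t_*]$. It depends smoothly on $a$ in $C([0,t_*];H^k(\mathbb R^3))$ for every $k$. Set
$$\Phi(\tau,a):=\Big(\big(\partial_r^jW_a(R,\tau)\big)_{0\le j\le3},\ \int_{B_R}\big(|\nabla W_a|^2-W_a^4\big)(x,\tau)\,dx\Big).$$
We have $\Phi(0,0)=0$, and $D_a\Phi(0,0)$ is triangular with diagonal $(1,1,1,1,-2\int\phi^4)$. The implicit function theorem gives $a(\tau)\to0$ as $\tau\downarrow0$, with $\Phi(\tau,a(\tau))=0$.

Write $W:=W_{a(\tau)}$ and $\hat\phi:=\mathbf 1_{B_R}W(\tau)$. Then $\hat\phi\in H^4(\mathbb R^3)$ and $\mathcal E_1(\hat\phi)=0$. Moreover $\hat\phi\to\phi$ in $H^2$ as $\tau\downarrow0$. Fix $\tau>0$ so small that $\mathcal E_2(\hat\phi)>0$.

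Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $B_{R+1}$, and set
$$V:=\zeta\,\big(W-W(\tau)-(t-\tau)W_t(\tau)\big),\qquad g:=V_t-\Delta V-V^3.$$
These functions are smooth and vanish at $t=\tau$. Both $W(\tau)$ and $W_t(\tau)$ vanish with their gradients on the sphere $r=R$. So $V$ and $W$ agree to first order on that sphere at all times.

For $t\le\tau$, let $\bar y:=W$ in $B_R$ and $\bar y:=V$ in $\omega$. This function lies in $Y(0,\tau)$, solves the state equation with $\bar u:=\chi_\omega g$, and satisfies $\bar y(\tau)=\hat\phi$. Continue it for a short time with $\bar u:=0$. The control is Lipschitz with values in $L^2(\Omega)$.

With $C:=\frac12|\hat\phi|^2$, Lemma 3.6 gives $h(\tau)=\dot h(\tau)=0$ and $\ddot h(\tau)=\mathcal E_2(\hat\phi)>0$. Restrict the trajectory to a small interval around $\tau$, and translate that interval to $[0,T]$. This defines $y_0$ and a feasible trajectory with $I=S=\{\tau\}$.

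c) *A target.* Let $\psi\in C_c^\infty(B_R\times(0,\tau))$ and $s>0$, to be chosen below. Set $p_0:=\hat\phi-g$ for $t\le\tau$ and $p_0:=0$ for $t>\tau$. Let $p:=Np_0-s\psi$, and define $y_d:=\bar y-L^*p$ separately on $(0,\tau)$ and $(\tau,T)$. Then $y_d\in L^2(Q)$.

Since $p(\tau)=N\bar y(\tau)$, integration by parts gives (3.4) with $f=\bar y-y_d$ and $\lambda=N\delta_\tau$. Also $\chi_\omega p=-N\bar u$. So the trajectory is an extremal with $\mu=N\delta_\tau$. Its critical cone is the subspace $\mathcal C=\{v;\ \xi_v(\tau)=0\}$, and
$$\Gamma=Nd_\tau^2/\ddot h(\tau),\qquad \mathcal H=\mathcal H_0-6s\mathcal B_\psi,\qquad \mathcal B_\psi(v):=\int_Q\psi\bar yz_v^2,$$
$$\mathcal H_0(v):=N\|v\|^2+\int_Q(1+6Np_0\bar y)z_v^2+N|z_v(\tau)|^2.$$
Since $p_0\bar y$ is bounded, we can fix $N>0$ so small that $\mathcal H_0\ge N\|\cdot\|^2$. Then $\mathcal H_0$ defines an equivalent scalar product on $\mathcal C$.

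d) *The form $d_\tau$ is not zero on $\mathcal C$.* Otherwise $d_\tau(v)=c\,\xi_v(\tau)$ on $U$ for some constant $c$. The solution of $L^*w=0$ on $(0,\tau)$ with $w(\tau)=b(\tau)-c\bar y(\tau)\in H^1_0(\Omega)$ would then vanish on $\omega$. Lemma 2.1(i) would give $b(\tau)=c\bar y(\tau)$. By (3.8), this implies $\ddot h(\tau)=c\,\dot h(\tau)=0$, which is false.

e) *Choice of $\psi$ and $s$.* Let $v_d\in\mathcal C$ represent $d_\tau$ for the scalar product $\mathcal H_0$. By d), $(b(\tau),z_{v_d}(\tau))>0$. Interior parabolic estimates show that each $z_v$ is smooth in $B_R\times(0,\tau]$, with local $C^1$ bounds proportional to $\|v\|$.

The function $b(\tau)=2\Delta\hat\phi+4\hat\phi^3$ vanishes a.e. on the zero set of $\hat\phi$. Hence $\bar yz_{v_d}\ne0$ at some point $(x_0,\tau)$ with $x_0\in B_R$. By continuity, the same holds at $(x_0,t_0)$ for some $t_0\in(0,\tau)$. Let $\ell(v):=z_v(x_0,t_0)$, and let $v_\ell\in\mathcal C$ represent $\ell$. Then $d_\tau(v_\ell)=\ell(v_d)\ne0$.

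For a bounded nonnegative quadratic form $\mathcal B$, set
$$m_0(\mathcal B):=\sup_{\mathcal C\setminus\{0\}}\frac{\mathcal B}{\mathcal H_0},\qquad m_1(\mathcal B):=\sup_{\mathcal C\setminus\{0\}}\frac{\mathcal B}{\mathcal H_0+\Gamma}.$$
For $\mathcal B=\ell^2$ both suprema are attained. The first is attained only at multiples of $v_\ell$, and $\Gamma(v_\ell)>0$. Therefore $m_1(\ell^2)<m_0(\ell^2)$.

Choose $\psi$ so that $\psi\bar y$ is a nonnegative mollifier centered at $(x_0,t_0)$. As its support shrinks, $\mathcal B_\psi\to\ell^2$ uniformly on the unit ball of $U$. So we can fix $\psi$ with $m_1(\mathcal B_\psi)<m_0(\mathcal B_\psi)$, and then $s$ with
$$6s\,m_1(\mathcal B_\psi)<1<6s\,m_0(\mathcal B_\psi).$$
The first inequality gives (4.7), and hence quadratic growth by Theorem 4.3. The second gives $v\in\mathcal C$ with $\mathcal H(v)<0$. □

## References

[1] M. S. Aronna, J. F. Bonnans and A. Kröner. State-constrained control-affine parabolic problems I: first and second order necessary optimality conditions. arXiv:1906.00237.

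[2] M. S. Aronna, J. F. Bonnans and A. Kröner. State constrained control-affine parabolic problems II: second order sufficient optimality conditions. arXiv:1909.05056.

[3] J. F. Bonnans, C. de la Vega and X. Dupuis. First- and second-order optimality conditions for optimal control problems of state constrained integral equations. *J. Optim. Theory Appl.*, 159:1–40, 2013.

[4] J. F. Bonnans and A. Hermant. No-gap second-order optimality conditions for optimal control problems with a single state constraint and control. *Math. Program.*, 117:21–50, 2009.

[5] J. F. Bonnans and P. Jaisson. Optimal control of a parabolic equation with time-dependent state constraints. INRIA Research Report 6784, 2008; *SIAM J. Control Optim.*, 48, 2010. Statements and numbering refer to the report.

[6] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

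[7] E. Casas, J. C. de los Reyes and F. Tröltzsch. Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints. *SIAM J. Optim.*, 19:616–643, 2008.

[8] E. Casas, M. Mateos and A. Rösch. New second order sufficient optimality conditions for state constrained parabolic control problems. arXiv:2401.17621.

[9] C. Christof and G. Wachsmuth. No-gap second-order conditions via a directional curvature functional. arXiv:1707.07579.

[10] C. Clason, A. Domínguez Corella and J. Jauhiainen. Observability as a constraint qualification for a nonsmooth bilevel PDE-constrained problem. arXiv:2610.21377.

[11] E. Fernández-Cara and S. Guerrero. Global Carleman inequalities for parabolic systems and applications to controllability. *SIAM J. Control Optim.*, 45:1395–1446, 2006.

[12] A. V. Fursikov and O. Yu. Imanuvilov. *Controllability of Evolution Equations*. Lecture Notes Series 34, Seoul National University, 1996.

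[13] A. Haraux. How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *J. Math. Soc. Japan*, 29:615–631, 1977.

[14] F. Hoppe and I. Neitzel. Optimal control of quasilinear parabolic PDEs with state constraints. INS Preprint No. 2004, Universität Bonn, 2020.

[15] D. H. Jacobson, M. M. Lele and J. L. Speyer. New necessary conditions of optimality for control problems with state-variable inequality constraints. *J. Math. Anal. Appl.*, 35:255–284, 1971.

[16] H. Kawasaki. An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. *Math. Program.*, 41:73–96, 1988.

[17] X. Li and J. Yong. *Optimal Control Theory for Infinite Dimensional Systems*. Birkhäuser, Boston, 1995.

[18] F. Mignot. Contrôle dans les inéquations variationnelles elliptiques. *J. Funct. Anal.*, 22:130–185, 1976.
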